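# Competitive AIMD scheduling and resource allocation in computing networks with arbitrary workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint scheduling and resource allocation in a network of queues and computing nodes, when the only workload feedback is whether each queue is empty. Work is divisible, arrivals are arbitrary, and performance is measured by queueing time plus a convex resource cost. Each queue applies AIMD (additive increase multiplicative decrease) to a price, and rates are assumed to adjust to these prices instantly. If the node costs have bounded elasticity, as convex polynomials with nonnegative coefficients do, we prove that the resulting cost is within a constant factor of that of the best schedule which knows the entire workload in advance. The factor is independent of the network and of the backoff rule. For quadratic costs and a suitable growth rate it is below 26. Under hard capacity constraints, a constant factor holds against a network that is slower by $O(\log 2k)$, where $k$ bounds the number of nodes on a route. Without bounded elasticity or such extra speed, no online controller has a bounded ratio on all networks, even with full state information. Last, for one queue feeding parallel nodes with quadratic costs, additive increase with a full reset is exactly optimal among deterministic controllers with this feedback. Its competitive ratio is approximately 1.83.

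## I. Introduction

Edge and cloud platforms must decide where to send requests and how fast to run the machines that serve them. Faster service reduces waiting but consumes more power, and the right balance depends on a workload that is rarely known. Controllers that need no workload model and very little monitoring are therefore attractive, provided that their simplicity does not cost too much.

The AIMD algorithm [1], [2] is the standard controller of this kind in communication networks. Vlahakis, Athanasopoulos and McLoone [3] adapted it to computing systems by triggering the decrease when a queue is cleared. They proved stability for one dispatcher under a constant arrival rate, and left uncertain workloads and resource constraints for future work. Convergence under peak-bounded workloads was obtained in [4]. In [5], AIMD parameters are tuned so that the equilibrium minimizes response time plus service cost for a known Poisson rate. These results leave open how much performance is lost by using clearance events alone when nothing is known about the workload.

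We answer this question for networks with many queues, shared nodes and routing choices. Each queue keeps a price that rises linearly while the queue is nonempty and may fall when it is cleared. Rates equate these prices to the marginal costs of the routes. This rule is explicit and local if each route has one node. In general it is a static convex program, which we assume is solved instantly. For divisible work and an initially empty system, we prove three results.

1. If the elasticities of the node costs are at most $\gamma$, the controller with unit growth rate is within a factor $(32\gamma)^\gamma$ of the offline optimum, for every network and workload. For quadratic costs, a different growth rate gives $14+8\sqrt2$. General superlinear convex costs, including hard capacities, are covered if the benchmark is slowed by a factor $32\ln(8k)$ (Theorem 2).
2. If the elasticity is unbounded, no online controller has a bounded ratio, already with two queues and three nodes (Theorem 3). Thus, whenever a class of costs admits a uniform guarantee for any online controller, it admits one for AIMD.
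3. For the single-dispatcher architecture of [3] with quadratic costs, we determine the best ratio achievable by deterministic clearance feedback, and show that additive increase with a reset attains it (Theorem 4).

Delay plus energy is a standard objective in online scheduling [6], [7]. Constant ratios without knowledge of job sizes are known for one machine [8] and for unrelated machines [9]. Packing constraints have been treated with logarithmic extra speed [10], [11]. The algorithms of [8]–[11] observe the number or the weights of the waiting jobs, which clearance feedback hides.

The closest result is due to Azar, Devanur, Huang and Panigrahi [12], who assume that only the holding cost per unit of work is known. They obtain constant ratios on one machine, with further results for identical machines. For one job and quadratic power their rule is already a linear ramp, but in general it uses individual arrivals and completions. For networks, worst-case guarantees are known for unit jobs on identical servers in tandem [13], and network-independent guarantees are known for stochastic input [14]. These two works forward whole jobs, whereas our routes are pipelined. Edmonds [15] showed that capacity-triggered AIMD is competitive with extra resources, and empty/nonempty feedback is used in [16] to share a single resource. We know of no earlier guarantee for delay plus energy in general networks under clearance feedback.

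Our use of route prices follows Kelly, Maulloo and Tan [17], and priorities that grow linearly in time go back to Kleinrock [18]. The network proof is a dual-fitting argument in the sense of [19], [20]. Its main observation is that an additively increasing price can be high only if it has been high for a long time. Every route of that queue was then expensive on average over a long interval, so the Hardy–Littlewood maximal functions of the node prices certify that every other schedule is expensive too. Maximal inequalities were previously applied to single-processor deadline scheduling in [21].

Sections II and III contain the notation and the model. The three results are proved in Sections IV, V and VI. Section VII gives a numerical example, and Section VIII concludes.

## II. Notation

We write $s_+=\max\{s,0\}$ and denote Lebesgue measure by $|\cdot|$. The average of a function $g$ over an interval $I$ is $\langle g\rangle_I$. For measurable $g\ge0$ on $\mathbb R$, the uncentered maximal function is
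$$Mg(t)=\sup\{\langle g\rangle_I:\ t\in I,\ 0<|I|<\infty\}.$$
For a convex function $\phi$, the subdifferential is $\partial\phi$ and the conjugate is $\psi(d)=\sup_{f\ge0}\{df-\phi(f)\}$, $d\ge0$. Young's inequality states that $df\le\phi(f)+\psi(d)$, with equality exactly when $d\in\partial\phi(f)$.

## III. Definitions and Basic Assumptions

### A. Multi-queue network

A *network* has finitely many queues $j$ and computing nodes $i$. Each queue has its own finite, nonempty set $\mathcal O_j$ of *routes*. Serving one unit of work on route $o$ requires $a_{io}\ge0$ units of processing at node $i$. If route $o$ is operated at rate $x_o\ge0$, the service rate of queue $j$ and the load of node $i$ are
$$u_j=\sum_{o\in\mathcal O_j}x_o,\qquad f_i=\sum_o a_{io}x_o .$$
Node $i$ incurs cost at rate $\phi_i(f_i)$. Each unit of work waiting in queue $j$ incurs cost at rate $h_j>0$.

**Assumption 1.**

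- (A1) Each route uses at least one and at most $k$ nodes.
- (A2) Each $\phi_i:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite near zero, with $\phi_i(0)=0$ and $\phi_i(f)/f\to\infty$ as $f\to\infty$.

We extend $\phi_i$ by zero to negative arguments. Its conjugate $\psi_i$ is finite and nondecreasing, with $\psi_i(0)=0$. A hard capacity is modelled by setting $\phi_i=\infty$ above it.

The *elasticity* $\gamma(\phi)$ is the least $\gamma\ge1$ such that
$$df\le\gamma\,\phi(f)\quad\text{for all }f>0,\ d\in\partial\phi(f),\tag{1}$$
and is $\infty$ if there is no such number. For example, $\phi(f)=f^\gamma$ has elasticity $\gamma$, while a hard capacity has infinite elasticity. If $\gamma(\phi)\le\gamma<\infty$, integrating (1) gives
$$\phi(sf)\le s^\gamma\phi(f),\qquad s\ge1.\tag{2}$$
For a network we put $\gamma=\max_i\gamma(\phi_i)$.

### B. Workload and cost

A *workload* assigns to each queue a locally finite measure $A_j$ on $[0,\infty)$. Atoms are requests of arbitrary size, and densities are fluid arrivals. A *request workload* consists of finitely many atoms. The backlog, and the cost up to time $H$, are
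$$q_j(t)=A_j[0,t)-\int_0^tu_j\,ds,\qquad J_H=\int_0^H\Big(\sum_jh_jq_j+\sum_i\phi_i(f_i)\Big)dt .$$
By Little's Law, the first term of $J_H$ is the weighted aggregate queueing time.

### C. Reference schedules

The benchmark knows the workload in advance and may also buffer work at the nodes. A *reference schedule* for the work arriving in $[0,H)$ is a measure $\Pi$ on tuples $(j,t,o,D,(t_i)_i)$ with
$$o\in\mathcal O_j,\qquad t\le t_i\le t+D .$$
Such a tuple describes work that arrives at queue $j$ at time $t$, takes route $o$, uses node $i$ at time $t_i$, and has delay $D$. The $(j,t)$-marginal of $\Pi$ must be the workload on $[0,H)$. The image of $a_{io}\,d\Pi$ under $t_i$ must have a density $f_i^\circ$, which is the load of node $i$. We set
$$Q^\circ=\int h_jD\,d\Pi,\qquad E^\circ_\Lambda=\sum_i\int\phi_i(\Lambda f_i^\circ)\,dt,\qquad \mathrm{OPT}_H=\inf_\Pi\,(Q^\circ+E_1^\circ).$$
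Thus $E_\Lambda^\circ$ is the resource cost on nodes that are $\Lambda$ times slower.

An *online controller* chooses the rates causally and keeps $q\ge0$. It is a *clearance controller* if it observes only the history of which queues are empty. It is *$r$-competitive* if $J_\infty\le r\,\mathrm{OPT}_\infty$ on every request workload, in expectation if it is randomized.

### D. AIMD dynamics

Each queue posts a price $p_j\ge0$, and the rates maximize $\sum_jp_ju_j-\sum_i\phi_i(f_i)$ over $x\ge0$. Under Assumption 1 a maximizer exists. Maximizers are characterized by the existence of node prices $d_i\ge0$ with
$$d_i\in\partial\phi_i(f_i),\qquad \sum_ia_{io}d_i\ge p_j\ \ (o\in\mathcal O_j),\quad\text{with equality if }x_o>0.\tag{3}$$
If $k=1$, no coordination between nodes is needed. Node $i$ serves a route with the largest $p_j/a_{io}$, at a load whose marginal cost equals this value.

**Definition 1.** A *run* with growth rate $\kappa>0$ consists of measurable $x(t)$, $d(t)$ and right-continuous prices $p_j(t)\ge0$, with $p_j(0)=0$, such that:

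- (R1) $p_j(t)-\kappa h_jt$ is nonincreasing, and is constant on every open interval on which $q_j>0$;
- (R2) condition (3) holds for almost every $t$;
- (R3) $q_j(t)\ge0$ for all $t$.

Condition (R1) prescribes the additive increase and leaves the decrease free. At a clearance, the price may be multiplied by any backoff factor, repeatedly if (R3) requires it. Two instances are of particular interest.

*Constant arrivals.* Take one queue with arrival rate $\lambda$ and parallel nodes with $\phi_i(f)=f^2/(2\mu_i)$. Then node $i$ admits and serves work at rate $\mu_ip$. Multiply $p$ by $\beta$ at each clearance, repeating until the total rate is below $\lambda$. This gives the admission law of [3], with slopes $\alpha_i=\kappa h\mu_i$ and a common backoff $\beta$.

*Request workloads.* Repeated backoff at an idle queue drives its price to zero. This leads to the *reset rule*
$$p_j(t)=\kappa h_j\big(t-\max\{s\le t:q_j(s)=0\}\big).\tag{4}$$
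It defines a run on every network and every request workload. To see this, take the minimum-norm maximizer $x$ and the minimum-norm multiplier $d$. Both are Borel functions of $p$. Moreover, $x$ is locally bounded and vanishes on the routes of queues with zero price. The trajectory is built from one arrival or clearance to the next, and there is at most one clearance per request.

## IV. AIMD Scheduling and Resource Allocation

Fix a run and a finite horizon $H$, and set $d_i=0$ outside $[0,H]$. For $t\in[0,H)$, define the next clearance time and the price reached just before it:
$$\tau_j(t)=\min\big\{H,\ \inf\{s>t:q_j(s)=0\}\big\},\qquad y_j(t)=p_j(t)+\kappa h_j(\tau_j(t)-t).$$
With all integrals taken over $[0,H)$, let
$$E=\sum_i\int\phi_i(f_i)\,dt,\qquad G=\sum_i\int\psi_i(d_i)\,dt,$$
$$Q=\sum_j\int h_j(\tau_j(t)-t)\,dA_j,\qquad Z=\sum_j\int y_j\,dA_j .$$
The quantity $Q$ charges every unit of work until its whole queue is cleared. Since $y_j\le\kappa h_jH$, the quantity $Z$ is finite.

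We use the following known result [22].

**Theorem 1.** For measurable $g\ge0$ on $\mathbb R$,
$$|\{Mg>1\}|\le2\|g\|_1,\qquad \|Mg\|_2\le(1+\sqrt2)\|g\|_2 .$$

The first lemma shows that $Z$ pays for the run.

**Lemma 1.** We have $J_H\le E+Q$, $\kappa Q\le Z$ and $E+G\le Z$.

*Proof.* The second inequality follows from $p_j\ge0$. For the others, label the work of queue $j$ by $z\in[0,A_j[0,H))$, and let
$$t(z)=\inf\{s:A_j[0,s)>z\},\qquad t'(z)=\inf\Big\{s:\int_0^su_j>z\Big\}$$
be its arrival time and its first-come-first-served departure time. By (R3), $t'(z)\ge t(z)$. If $s>t(z)$ and $q_j(s)=0$, then $\int_0^su_j=A_j[0,s)>z$, so $t'(z)\le s$. Hence $\min\{t'(z),H\}\le\tau_j(t(z))$. Since
$$\int_0^Hq_j\,dt=\int\big(\min\{t'(z),H\}-t(z)\big)\,dz,$$
the first inequality follows.

If $t'(z)\le H$, then (R1) gives $p_j(t'(z))\le y_j(t(z))$. Therefore $\int_0^Hp_ju_j\,dt\le\int y_j\,dA_j$. Finally, by (3),
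$$\sum_jp_ju_j=\sum_id_if_i=\sum_i\big(\phi_i(f_i)+\psi_i(d_i)\big)$$
almost everywhere. Integration gives $E+G\le Z$. ∎

The second lemma shows that work with a high price has no cheap route unless it accepts a long delay.

**Lemma 2.** Let $(j,t,o,D,(t_i)_i)$ be a tuple of a reference schedule, with $y=y_j(t)>0$. There is an interval $I$ containing every $t_i$ such that
$$\sum_i\big\langle\min\{a_{io}d_i,\,y\}\big\rangle_I\ \ge\ \tfrac12\,(y-\kappa h_jD).\tag{5}$$

*Proof.* Put $\tau=\tau_j(t)$, $L=y/(\kappa h_j)$ and $I=[\tau-L,\tau+D]$. Since $0\le p_j(t)\le\kappa h_jt$, we have $0\le\tau-L\le t\le\tau\le H$. In particular, $I$ contains every $t_i$. By (R1),
$$p_j(s)\ge y-\kappa h_j(\tau-s),\qquad \tau-L\le s<\tau .$$
Indeed, for $s\le t$ this is the bound on the slope of $p_j$, and for $t<s<\tau$ it holds with equality. The right side lies in $[0,y]$. By (3), it is therefore also a lower bound for $\sum_i\min\{a_{io}d_i(s),y\}$, almost everywhere. Its integral over $[\tau-L,\tau]$ is $yL/2$. Hence the left side of (5) is at least
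$$\frac{yL}{2(L+D)}\ge\frac y2\Big(1-\frac DL\Big)=\tfrac12(y-\kappa h_jD).\qquad∎$$

For a hard capacity, $\psi$ grows linearly, and $M$ is unbounded on $L^1$. We therefore use a truncated maximal function.

**Lemma 3.** Let $\phi$ satisfy (A2), let $\psi$ be its conjugate, and let $K>2$. For measurable $d:\mathbb R\to[0,\infty)$, define
$$m(t)=\sup\big\{\nu>0:\ M(\min\{d/\nu,K\})(t)>2\big\},$$
with $\sup\emptyset=0$. Then
$$\int\psi(m)\,dt\le2\min\{\gamma(\phi),\ln K\}\int\psi(d)\,dt .$$

*Proof.* The function $\min\{d/\nu,K\}$ is nonincreasing in $\nu$. Thus $m(t)>\nu$ implies $Mg_\nu(t)>1$, where $g_\nu=(\min\{d/\nu,K\}-1)_+$. The set $\{m>\nu\}$ is open. By Theorem 1 and Tonelli's theorem,
$$\int\psi(m)\,dt=\int_0^\infty\psi'(\nu)\,|\{m>\nu\}|\,d\nu\le2\int S(d(t))\,dt,$$
where
$$S(d)=\int_0^d\psi'(\nu)\big(\min\{d/\nu,K\}-1\big)\,d\nu .$$

The first factor in this integrand is nondecreasing. The second is nonincreasing and has average $\ln K$ on $(0,d)$. Chebyshev's integral inequality gives $S(d)\le\psi(d)\ln K$.

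Now let $\gamma(\phi)<\infty$. At a point of differentiability of $\psi$, put $f=\psi'(\nu)$, so that $\nu\in\partial\phi(f)$. By (1),
$$\Big(\frac{\psi(\nu)}\nu\Big)'=\frac{\phi(f)}{\nu^2}\ge\frac{\psi'(\nu)}{\gamma(\phi)\,\nu}.$$
Hence $S(d)\le d\int_0^d\psi'(\nu)\nu^{-1}d\nu\le\gamma(\phi)\psi(d)$. ∎

We can now state the first main result. By Lemma 1, each of its bounds also holds for $J_H$.

**Theorem 2.** Let Assumption 1 hold, and put $\Lambda=32\min\{\gamma,\ln(8k)\}$. For every workload, run, finite horizon $H$ and reference schedule, the following statements hold.

i) For every $\kappa>0$,
$$E+Q\le\Big(1+\frac1\kappa\Big)\Big(4\kappa\,Q^\circ+\frac12E^\circ_\Lambda\Big).$$

ii) If $\gamma<\infty$ and $\kappa=1$, then $E+Q\le\Lambda^\gamma\,\mathrm{OPT}_H$.

iii) If $\phi_i(f)=f^2/(2\mu_i)$ with $\mu_i>0$ for all $i$, then
$$E+Q\le\Big(1+\frac2\kappa\Big)\Big(\kappa\,Q^\circ+(12+8\sqrt2)E_1^\circ\Big).$$
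In particular, $\kappa=12+8\sqrt2$ gives $E+Q\le(14+8\sqrt2)\,\mathrm{OPT}_H$.

*Proof.* i) Put $K=8k$ and $\rho=\min\{\gamma,\ln K\}\ge1$. Let $m_i$ be the function that Lemma 3 associates with $d_i$. Take a tuple and an interval $I$ as in Lemma 2, and a node $i$ with $a_{io}>0$. For every $\nu>\max\{m_i(t_i),\,y/(Ka_{io})\}$,
$$\big\langle\min\{a_{io}d_i,y\}\big\rangle_I\le a_{io}\nu\,\big\langle\min\{d_i/\nu,K\}\big\rangle_I\le2a_{io}\nu ,$$
because $t_i\in I$. This average is therefore at most $2a_{io}m_i(t_i)+2y/K$. Summing over the at most $k$ nodes of the route and using (5), we get
$$\tfrac12(y-\kappa h_jD)\le2\sum_ia_{io}m_i(t_i)+\tfrac y4 .$$
Equivalently,
$$y_j(t)\le2\kappa h_jD+8\sum_ia_{io}m_i(t_i),$$
which also holds when $y_j(t)=0$. Integrating against $\Pi$ gives
$$Z\le2\kappa Q^\circ+8\sum_i\int m_if_i^\circ\,dt .$$
Young's inequality gives $\Lambda m_if_i^\circ\le\psi_i(m_i)+\phi_i(\Lambda f_i^\circ)$. By Lemma 3 and $\Lambda=32\rho$,
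$$Z\le2\kappa Q^\circ+\frac8\Lambda\big(2\rho G+E_\Lambda^\circ\big)\le2\kappa Q^\circ+\frac G2+\frac{E^\circ_\Lambda}4 .$$
Since $G\le Z<\infty$, it follows that $Z\le4\kappa Q^\circ+\frac12E_\Lambda^\circ$. Lemma 1 gives $E+Q\le(1+1/\kappa)Z$, which proves i).

ii) By i) and (2), $E+Q\le8Q^\circ+\Lambda^\gamma E_1^\circ$, and $\Lambda^\gamma\ge8$.

iii) Here $\psi_i(d)=\mu_id^2/2$ and $f_i=\mu_id_i$. Thus $E=G\le Z/2$. Lemma 2 gives
$$y_j(t)\le\kappa h_jD+2\sum_ia_{io}Md_i(t_i).$$
Put $C=1+\sqrt2$. We integrate against $\Pi$, and apply the Cauchy–Schwarz inequality and Theorem 1:
$$Z\le\kappa Q^\circ+2C\sqrt{2G}\,\sqrt{2E_1^\circ}\le\kappa Q^\circ+G+4C^2E_1^\circ .$$
Hence $Z/2\le\kappa Q^\circ+4C^2E_1^\circ$, where $4C^2=12+8\sqrt2$. Finally, $E+Q\le(1+2/\kappa)Z/2$. ∎

Theorem 2 has the following consequences.

1. The bounds do not depend on the numbers of queues, nodes or routes, on the coefficients $a_{io}$ and $h_j$, or on the backoff rule. The factor in ii) is at most $(32\gamma)^\gamma$ for routes of any length.
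2. The bounds hold on every sample path, so they apply to random workloads with no independence or stationarity assumption. If there are reference schedules with $Q^\circ+E^\circ_\Lambda=O(H)$, the time-average backlog and resource cost of the run are bounded.
3. Hard capacities are respected, since (3) forces $\phi_i(f_i)<\infty$. With $\kappa=1$, the cost is at most eight times the optimum of a network that is $32\ln(8k)$ times slower.
4. Since $Q$ counts time until clearance, the guarantees cover the size-weighted response times of whole requests, under any order of service within a queue.

**Remark 1.** Theorem 2 also applies to jobs that can occupy only one machine at a time. Consider unrelated machines with power $s^\gamma$ at speed $s$, where $\gamma>1$, and allow preemption, migration and time sharing. As in [12], job $j$ has an unknown size and a known weight $h_j$ per unit of size.

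Make each job a queue. Create one node for each machine and one for each job, all with cost $f^\gamma$. Running job $j$ on machine $i$ loads both nodes equally. By Jensen's inequality, every machine schedule yields a reference schedule with at most twice its cost.

Conversely, let $g_{ij}$ be the load that the controller assigns to the pair $(i,j)$, with row sums $R_i$ and column sums $C_j$. Run $j$ on $i$ at speed $s_{ij}=\max\{R_i,C_j\}$ for a fraction $g_{ij}/s_{ij}$ of the time. These fractions form a doubly substochastic matrix, so they can be realized by time sharing. The power used is
$$\sum_{i,j} g_{ij}s_{ij}^{\gamma-1}\le\sum_i R_i^\gamma+\sum_j C_j^\gamma .$$
Thus (4) is $2(32\gamma)^\gamma$-competitive for weighted flow time plus energy with $\kappa=1$. For $\gamma=2$, the growth rate of iii) gives a ratio below 51.

## V. Necessity of Bounded Elasticity

We next show that the hypothesis $\gamma<\infty$ in Theorem 2 ii) is needed by every controller. Let $\mathcal N(\phi)$ be the network with queues $1,2$ and nodes $0,1,2$ in which queue $j$ can be served by node $0$ or by node $j$, with unit coefficients. All nodes have cost $\phi$, and both queues have the same holding cost $h$. The proof adapts the burst-then-stream construction used for restricted assignment in [23].

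**Theorem 3.** Let $\phi$ satisfy (A2), and let $N$ be a positive integer with $N^2<\gamma(\phi)$. Every online controller on $\mathcal N(\phi)$ has competitive ratio at least $N/20$, even if it is randomized and observes all past arrivals and their sizes.

*Proof.* Choose $f_0>0$ and $\xi\in\partial\phi(f_0)$ with $\xi f_0>N^2\phi(f_0)$. By choosing the units of work and time, we may assume that $f_0=1$ and $hN=\xi$. Then
$$\phi(1)<\xi/N^2,\qquad\phi(f)\ge\xi(f-1)_+ .$$

Each queue receives a request of size 2 at time 0. A fair coin selects $j\in\{1,2\}$. Starting at time 1, queue $j$ receives $N^2$ further requests of size $2/N$, at intervals of $1/N$.

A reference schedule serves queue $j$ on nodes $0$ and $j$ at unit load during $[0,N+1]$. It serves the other queue on the remaining node during $[0,2]$. Its cost is $4h+(2N+4)\phi(1)\le10\xi/N$.

For the controller, let $X_0$ and $X_1$ be the integrals of $\sum_i(f_i-1)_+$ over $[0,1]$ and $[1,N+1]$, respectively. Then $q_1(1)+q_2(1)\ge1-X_0$. Decisions before time 1 are independent of the coin, so
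$$\mathbb E\,q_j(1)\ge(1-\mathbb EX_0)/2 .$$
On $[1,N+1]$ we have $q_j(t)\ge q_j(1)-X_1$. Consequently,
$$J_\infty\ge\xi(X_0+X_1)+hN\big(q_j(1)-X_1\big)=\xi\big(X_0+q_j(1)\big).$$
The expectation of the right side is at least $\xi/2$. One of the two workloads therefore gives a ratio of at least $N/20$. ∎

Theorems 2 and 3 together give a dichotomy.

**Corollary 1.** For a family $\mathcal F$ of costs satisfying (A2), the following are equivalent:

- a) $\sup_{\phi\in\mathcal F}\gamma(\phi)<\infty$.
- b) For some $r<\infty$, every network with costs in $\mathcal F$ admits an $r$-competitive online controller.
- c) For some $r<\infty$, the controller (3)–(4) with $\kappa=1$ is $r$-competitive on every such network.

## VI. Exact Optimality of Additive Increase

We return to one queue feeding parallel nodes with $\phi_i(f)=f^2/(2\mu_i)$. A total rate $u$ costs at least $u^2/(2\mu)$, where $\mu=\sum_i\mu_i$. Equality holds for the proportional split chosen by (3). After rescaling work by $h\mu$, we may therefore assume that there is one node and that the cost is $\int(q+u^2/2)\,dt$. Multiplying time by $s$ and work by $s^2$ multiplies this cost by $s^3$ and preserves the rule (4).

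For $r\ge1$ and $\kappa\ge1/r$, define
$$b=\frac{\kappa-1/r}2,\qquad\zeta=\sqrt{\frac\kappa{\kappa+b^2}},\qquad\Theta(\kappa,r)=(1+b)\zeta-1-\frac\kappa{2r}.$$
Let $r^*$ be the least $r$ for which $\Theta(\kappa,r)\ge0$ for some $\kappa$, and let $\kappa^*$ be such a $\kappa$. Numerically, $r^*\approx1.83$ and $\kappa^*\approx2.69$. The proofs do not use these approximations.

**Lemma 4.** The minimum is attained, and $1<r^*\le2$. At $(\kappa,r)=(\kappa^*,r^*)$ we have $b>0$ and
$$\Theta=0,\qquad\frac\kappa2=r-(r-1)\zeta^3,\qquad\kappa\zeta^2\le2.\tag{6}$$

*Proof.* We have $\Theta(2,2)=\sqrt{98/41}-3/2>0$. By the Cauchy–Schwarz inequality, $(1+b)\zeta\le\sqrt{1+\kappa}$. Hence $\Theta<0$ if $r=1$, and also if $r\le2$ and $\kappa>8$. Moreover, $\Theta<0$ if $b=0$. By compactness the minimum is attained, with $r^*>1$ and $b>0$.

Minimality and continuity give $\Theta(\cdot,r^*)\le0$. Thus $\Theta=\partial_\kappa\Theta=0$ at $(\kappa^*,r^*)$. Differentiation gives
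$$2\kappa\,\partial_\kappa\Theta=\Theta+1-\frac\kappa{2r}-\Big(1-\frac1r\Big)\zeta^3,$$
which proves the second identity in (6).

Suppose that $\kappa\zeta^2>2$, that is, $\kappa^2>2\kappa+2b^2$. Expanding $b^2$ shows that $s:=\kappa/2$ exceeds $s_0:=2-1/r$. Since $\zeta^2>1/s$, the second identity gives
$$s-1<(r-1)(1-s^{-3/2}).$$
The function $(1-s^{-3/2})/(s-1)$ is decreasing for $s>1$, and $1<s_0\le3/2$. Hence
$$1<r\,(1-s_0^{-3/2})\le2\big(1-(2/3)^{3/2}\big)<1,$$
a contradiction. ∎

**Theorem 4.** For one queue feeding parallel nodes with quadratic costs:

i) the reset rule (4) with $\kappa=\kappa^*$ is $r^*$-competitive;

ii) no deterministic clearance controller is $r'$-competitive for any $r'<r^*$.

*Proof.* Write $(\kappa,r)=(\kappa^*,r^*)$, and define
$$v(t)=\begin{cases}b\zeta+(\zeta-t)/r,&0\le t\le\zeta,\\ \big((1+b)\zeta-t\big)_+,&t\ge\zeta.\end{cases}$$
By Lemma 4, $\zeta<1<(1+b)\zeta$. Using $\kappa(1-\zeta^2)=b^2\zeta^2$, we compute
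$$\int_0^1\kappa t\,v\,dt=\zeta^3\Big(\frac{\kappa b}2+\frac\kappa{6r}+\frac{(1+b)b^2}2+\frac\kappa3\Big)-\frac\kappa3,$$
$$\int_0^\infty v^2dt=\zeta^3\Big(b^2+\frac br+\frac1{3r^2}+\frac{b^3}3\Big).$$
Since $\kappa=2b+1/r$ and $\Theta=0$, these formulas give
$$\int_0^1\kappa t\,v\,dt-\frac12\int_0^\infty v^2dt=\frac\kappa3\big((1+b)\zeta-1\big)=\frac{\kappa^2}{6r}.\tag{7}$$

i) Split a reference schedule according to the busy period of the controller in which the work arrives. Queueing costs add, and quadratic resource costs are superadditive. It is therefore enough to treat one busy period, which we scale to $[0,1]$.

In this period $u(t)=\kappa t$, and the controller pays $\kappa^2/6+\int_0^1q\,dt$. Since $v'\ge-1$, work that arrives at time $t$ and is processed at time $t'\in[t,t+D]$ satisfies $v(t)\le D+v(t')$. Integrating against $\Pi$ and using Young's inequality gives
$$Q^\circ+E_1^\circ\ge\int v\,dA-\frac12\int_0^\infty v^2dt.\tag{8}$$
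Since $q(0)=q(1)=0$ and $-v'\ge1/r$ on $[0,1]$, integration by parts gives
$$\int v\,dA=\int_0^1\kappa t\,v\,dt+\int_0^1(-v')\,q\,dt\ge\int_0^1\kappa t\,v\,dt+\frac1r\int_0^1q\,dt.\tag{9}$$
Together, (7)–(9) yield $r(Q^\circ+E^\circ_1)\ge\kappa^2/6+\int_0^1q\,dt$.

ii) We construct one reference schedule that is hard for every linear ramp, and then average it over all scales.

*Step 1: a tight instance.* Let $V(t)=\int_0^tv$. Then $V(\zeta)=\kappa\zeta^2/2$ and $V((1+b)\zeta)=\kappa/2$. By concavity, $V(t)\ge\kappa t^2/2$ exactly when $t\le\zeta$.

Consider the cumulative workload $\max\{V(t),\kappa t^2/2\}$ on $[0,1]$. Compare service at rate $\kappa t$ with the reference schedule that serves at rate $v$. The reference delays work only where $v'=-1$, so (8) is an equality. The ramp has a backlog only where $v'=-1/r$, so (9) is an equality. Hence the ramp costs exactly $r$ times as much as the reference.

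Rescale this instance to total work one, and put $\theta^*=\sqrt{2/\kappa}$. The ramp serves the unit $z\in[0,1]$ at time $\theta^*\sqrt z$. The reference serves it at time
$$\sigma(z)=\theta^*V^{-1}(\kappa z/2),$$
where $V$ is inverted on $[0,(1+b)\zeta]$. The unit arrives at the earlier of these two times. The function $\sigma$ is convex and increasing, with $\sigma(0)=0$ and $\sigma(\zeta^2)=\theta^*\zeta$.

Let $c>0$ be the resource cost of the rescaled reference. Put $\eta(s)=s_+-r(-s)_+$ and
$$g(\theta)=\int_0^1\eta\big(\theta\sqrt z-\sigma(z)\big)\,dz,\qquad\Gamma(\theta)=\frac2{3\theta}+g(\theta)-rc .$$
The resource cost of the rescaled ramp is $2/(3\theta^*)$. The equality just proved therefore reads $\Gamma(\theta^*)=0$.

*Step 2: $\Gamma(\theta)\ge0$ for all $\theta>0$.* Let $z_\theta=\max\{z\le1:\sigma(z)\le\theta\sqrt z\}$ and $\omega(z)=z\big(r-(r-1)z^{3/2}\big)$. Since $\sigma(z)/\sqrt z$ increases strictly from zero, differentiation gives
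$$\tfrac32\theta^2\,\Gamma'(\theta)=\frac{\theta^2}{z_\theta}\,\omega(z_\theta)-1.\tag{10}$$
At $\theta^*$ we have $z_\theta=\zeta^2$, and (10) vanishes by (6).

The factor $\theta^2/z_\theta$ is nondecreasing. Indeed, it equals $(\sigma(z_\theta)/z_\theta)^2$ for $\theta\le\sigma(1)$ and equals $\theta^2$ afterwards. The function $\omega$ is concave and nonnegative on $[0,1]$, and (6) gives
$$\omega(\zeta^2)=\kappa\zeta^2/2\le1=\omega(1).$$
Hence $\omega\le\omega(\zeta^2)$ on $[0,\zeta^2]$ and $\omega\ge\omega(\zeta^2)$ on $[\zeta^2,1]$. By (10), $\Gamma$ is minimized at $\theta^*$.

*Step 3: workloads for a general controller.* Suppose that a deterministic clearance controller is $r'$-competitive, with $r'<r$. As long as the queue has been nonempty since time zero, its rate is a fixed function $u(t)$. Define
$$U(t)=\int_0^tu,\qquad T(w)=\min\{t:U(t)=w\},$$
$$\mathcal E(w)=\frac12\int_0^{T(w)}u^2dt,\qquad\theta(w)=\frac{T(w)}{\sqrt w}.$$
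A single request of size $w$ can be served at cost $w^{3/2}$, using the rate $\sqrt w$. Testing the controller on single requests of sizes $w$ and $2w$ shows that $T(w)$ is finite and that
$$\frac{w^2}{2T(w)}\le\mathcal E(w)\le2w^{3/2},\qquad wT(w)\le2(2w)^{3/2}.\tag{11}$$
In particular, $1/4\le\theta(w)\le6$.

For $W>0$, put $\sigma_W(w)=\sqrt W\sigma(w/W)$. Assign to the unit $w\in[0,W]$ the nominal release time $\min\{T(w),\sigma_W(w)\}$. Cut $[0,W]$ into equal requests. Release the first at time zero, and each later request at the nominal release time of the left endpoint of its predecessor.

Since $T$ is strictly increasing, the queue stays nonempty on $(0,T(W))$. The controller thus serves unit $w$ at time $T(w)$, while a reference schedule can serve it at time $\sigma_W(w)$. As the request size tends to zero, the release times converge in $L^1$ to the nominal ones. Competitiveness then gives
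$$\mathcal E(W)+\int_0^W(T-\sigma_W)_+\,dw\le r'\Big(cW^{3/2}+\int_0^W(\sigma_W-T)_+\,dw\Big).$$
Consequently,
$$F(W):=\mathcal E(W)+\int_0^W\eta(T-\sigma_W)\,dw-rcW^{3/2}\le-(r-r')\,cW^{3/2}.\tag{12}$$

*Step 4: averaging over scales.* We integrate $F(W)W^{-5/2}$ over $[1,X]$. Below, $O(1)$ denotes terms bounded uniformly in $X$.

For the resource term, the inequality $(u-2U/t)^2\ge0$ gives
$$\frac{u^2}{2U^{3/2}}\ge\frac u{t\sqrt U}+\frac d{dt}\Big(\frac{2\sqrt U}t\Big).$$
Integration by parts, (11) and the substitution $w=U(t)$ yield
$$\int_1^X\frac{\mathcal E(W)}{W^{5/2}}\,dW=\frac23\int_{T(1)}^{T(X)}\frac{u^2}{2U^{3/2}}\,dt+O(1)\ge\int_1^X\frac2{3\theta(w)}\frac{dw}w+O(1).\tag{13}$$

For the queueing term, convexity gives $\sigma_W(w)\le\sigma(1)\sqrt w$. Thus $|\eta(T(w)-\sigma_W(w))|$ is at most a constant times $\sqrt w$. We may therefore replace the region $\{1\le W\le X,\ 0\le w\le W\}$ by $\{1\le w\le X,\ W\ge w\}$. The two regions differ by parts of $\{w\le1\le W\}$ and $\{w\le X\le W\}$, each of which contributes $O(1)$. The substitution $z=w/W$ gives
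$$\int_w^\infty\eta\big(T(w)-\sigma_W(w)\big)\frac{dW}{W^{5/2}}=\frac{g(\theta(w))}w.\tag{14}$$

By (13), (14) and Step 2,
$$\int_1^X\frac{F(W)}{W^{5/2}}\,dW\ge\int_1^X\Gamma(\theta(w))\frac{dw}w+O(1),$$
so the left side is bounded below uniformly in $X$. By (12), it is at most $-(r-r')c\ln X$. Letting $X\to\infty$ gives a contradiction. ∎

## VII. Numerical Example

Consider four parallel nodes with $\mu_i=5i$ and $h=1$. With $\kappa=1$ and $\beta=1/2$, the AIMD parameters are those of the example in [3]. Two workloads can be evaluated in closed form.

For a single request of normalized size $W$, the optimal rate is $(\sqrt{2W}-t)_+$, as (8) confirms with this function in place of $v$. The ratio of the AIMD cost to the optimum is $(\kappa+2)/(2\sqrt\kappa)$.

For a constant arrival rate $\lambda$, put $\delta=(1-\beta)/(1+\beta)$. In the periodic regime, the total rate rises from $\lambda(1-\delta)$ to $\lambda(1+\delta)$ in each cycle. The optimum serves at rate $\lambda$ with no backlog, and the ratio of the long-run costs is $1+\delta^2(1+2/\kappa)/3$.

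**Table I. Ratio of the AIMD cost to the optimum**

| $\kappa$ | Single request | Constant rate, $\beta=0$ | Constant rate, $\beta=1/2$ |
|---|---|---|---|
| $1$ | 1.50 | 2.00 | 1.11 |
| $\kappa^*\approx2.69$ | 1.43 | 1.58 | 1.06 |
| $12+8\sqrt2$ | 2.62 | 1.36 | 1.04 |

A gentle backoff is beneficial for steady traffic. Neither workload attains the worst-case ratio $r^*$ of the optimally tuned reset rule. The tight workload in Theorem 4 first builds a backlog and then follows the ramp, keeping the queue barely nonempty.

## VIII. Conclusion

For divisible work and node costs of bounded elasticity, clearance-triggered AIMD pricing performs within a constant factor of the offline optimum on every network and workload. For cost families of unbounded elasticity no online controller has such a guarantee, but AIMD regains one with extra speed logarithmic in the route length. For one dispatcher and quadratic costs, additive increase with a reset is exactly optimal among deterministic clearance controllers.

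We have not shown that the network constants, their dependence on $\gamma$, or the factor $\ln(8k)$ are optimal. The analysis also assumes immediate clearance signals and an instantaneous solution of (3). Extending the guarantees to delayed signals and to iterative price computation remains open.
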